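# Sharp Precision Thresholds for Model-Preserving Release of Large Categorical Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator publishes a surrogate dataset on which training returns the original model to within $\delta$. We determine what such a release must disclose when the $q$ records come from a fixed finite set of types and $q\to\infty$. The population distribution is drawn from a bounded density. The model is a nondegenerate minimizer of an analytic loss that meets a rationality condition. The adversary already knows the count of each type to within $Q$, where $1\ll Q\ll q$. For $\delta=o(1/q)$, we give a formula for finitely many critical precisions, sharp to an additive constant number of bits. Away from them, each fixed linear query is of one of two kinds. Either lattice reduction recovers it exactly from every such release, or a release based on rounding prevents every estimator from improving the order of its error. With $p\ge2$ binary features, the $p+1$ coefficients of logistic regression disclose the multiset of all $q$ feature vectors at a threshold of $\log_2q+\frac{2^p-1}{p+1}\log_2Q$ bits each. Probit regression discloses the entire labelled dataset, up to order, at another explicit threshold.

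## 1 Introduction

Data holders often want outside analysts to reproduce a model without seeing the records behind it. One approach is to publish a perturbed dataset on which training gives the same answer. Farokhi [1] developed this approach for support vector machines (SVMs). He observed that correlated noise in a null space of the optimality conditions leaves the classifier unchanged, however large the noise is. For other optimization-based learners he analyzed independent noise, which preserves the model only approximately.

This leaves a basic question. For a general learner, how much can be hidden if the model must be reproduced to a given precision? Counting dimensions suggests that almost everything can, because a model with $d$ parameters imposes only $d$ equations on the data.

For categorical data that count is misleading. The unknowns are integers, and a few equations with irrational coefficients can determine many integers. This paper answers the question in the classical statistical regime, where the model and the set of record types are fixed and the sample grows. The results are asymptotic and averaged over the population distribution. They apply to the smooth learners described in Assumptions 2.1 and 2.2.

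The contributions are as follows.

- We associate with the loss a finite chain of subspaces and a critical precision for each step. As $\delta$ passes a critical value, a new space of linear queries is disclosed exactly.
- The attack works on every release that reproduces the model. It needs only the counts to within $o(q)$, and consists of one approximate closest-vector computation. With $O(\log q)$ bits per parameter it recovers the whole training objective, up to an additive constant.
- For $\delta=o(1/q)$ away from the critical values, a release based on rounding protects every other fixed linear query, against biased and unbiased estimators alike. It also maximizes the order of the number of datasets that remain plausible.
- For binary features we compute the thresholds for logistic regression, probit regression and the exponential loss. We also treat the SVM of [1] in a region of weak signal, where it discloses only first and second moments.

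### 1.1 Related Work

Privacy in [1] is measured by Fisher information, through the Cramér–Rao bound for unbiased estimators. Later work extended this measure to other models [2] and to adversaries with smooth priors [3]. Such bounds do not account for the integrality of the data.

Reconstruction from many aggregate statistics goes back to Dinur and Nissim [4]. Kasiviswanathan, Rudelson and Smith [5] recover a secret column from many M-estimators fitted to different sets of attributes. Here only one model is released.

The closest attack is that of Balle, Cherubin and Hayes [6], who use the stationarity equation of a convex model to recover one record when all others are known. We start from the same equation, but our adversary need not know any record.

Attacks without known records [7], and their guarantees [8], [9], concern large models. For example, the random-features theorem of [8] needs more parameters than the data matrix has entries. For affine models on real-valued data, the problem is underdetermined [10]. In our setting the number of parameters is constant while the number of records diverges.

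Lattice reduction is a classical tool for recovering integers from a precise linear equation [11], and has been applied to gradient inversion [12]. In our problem the equation itself depends on the unknown data through the fitted model. Perturbing a table by integer moves that preserve its sufficient statistics is due to Diaconis and Sturmfels [13].

The proofs use the nondivergence theorem of Kleinbock and Margulis [14]. The use of submodularity and symmetry to find the subspaces that govern Diophantine exponents comes from [15], [16]. Those results concern Lebesgue-almost every parameter, whereas a fitted parameter lies in a finite set. Proposition 2.3 bridges this gap. Its counting step is related to Beresnevich's method for finding rational points near manifolds [17].

### 1.2 Organization

Section 2 states the model and the results. Section 3 gives examples, and Section 4 discusses limitations and open problems. The longer proofs are in the appendices.

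## 2 Methodology

Throughout, $|\cdot|$ is the Euclidean norm, limits are taken as $q\to\infty$, and $O_P(1)$ means bounded in probability. The learner and the set of record types do not depend on $q$.

### 2.1 Optimization-Based Learning on Categorical Data

Let $\mathcal Z$ be a set of $N$ record types. Up to order, a dataset of $q$ records is a *table* $n\in\mathbb Z_{\ge0}^{\mathcal Z}$ with entries summing to $q$. The learner minimizes

$$\sum_{z\in\mathcal Z}n_z\,\ell(\varphi;z)+R(\varphi)\tag{1}$$

over a parameter $\varphi\in\mathbb R^d$. The regularizer $R$ may be zero. A regularizer with weight proportional to $q$ can be included in $\ell$. Let $G(\varphi)$ be the $d\times N$ matrix with columns $\nabla\ell(\varphi;z)$, and let $\Omega$ be an open subset of the interior of the probability simplex on $\mathcal Z$.

**Assumption 2.1.** The functions $\ell(\cdot;z)$ and $R$ are real-analytic on a connected open set $\mathcal D$. On a neighborhood of $\Omega\times\{0\}$ there is a continuous choice $\varphi(\pi,\tau)$ of critical point of $\sum_z\pi_z\ell(\cdot;z)+\tau R$. At $\varphi(\pi,0)$, the Hessian of $\sum_z\pi_z\ell(\cdot;z)$ is positive definite and $G$ has rank $d$. The learner outputs $\hat\varphi=\varphi(n/q,1/q)$ whenever this is defined.

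The population $\pi$ is drawn from a fixed bounded density on $\Omega$. The records are then sampled independently from $\pi$, so $\hat\varphi$ is defined with probability tending to one. The adversary knows $q$ and the learner, and holds side information $\mathcal S$.

**Definition 2.1.** The side information has *resolution* $Q=Q_q$ if:

1. some function $h$ of $\mathcal S$ satisfies $|n-h|=O_P(Q)$;
2. the posterior probability of the true table given $\mathcal S$ is $O_P(Q^{1-N})$.

Standard estimates for the multinomial distribution give the following examples, where $u\le q$ and $u\to\infty$.

| Side information | Resolution |
|---|---|
| An independent sample of $u$ records from $\pi$ | $q/\sqrt u$ |
| The population $\pi$ | $\sqrt q$ |
| The population and all but $u$ of the records | $\sqrt u$ |

**Definition 2.2.** A release is *$\delta$-accurate* if it allows one to compute $\tilde\varphi$ with $\|\tilde\varphi-\hat\varphi\|_\infty\le\delta$. The *rounded release* rounds $\hat\varphi$ down to $\delta\mathbb Z^d$ and publishes a uniformly random table of $q$ records whose fitted parameter has the same rounding.

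The rounded release is a valid categorical dataset and is $\delta$-accurate. General $\delta$-accurate releases may use any noise, including real-valued, correlated and data-dependent noise.

### 2.2 Critical Precisions

Differences of tables lie in $W_0=\{m\in\mathbb R^{\mathcal Z}:\sum_zm_z=0\}$. We call its elements *moves*. For a real subspace $U\subseteq W_0$ and $t>0$, define

$$r(U)=\max_{\varphi\in\mathcal D}\dim G(\varphi)U,\qquad J_t(U)=\dim U-t\,r(U).$$

By analyticity, the maximum is attained outside a closed null set.

To see the role of $J_t$, note that a move of size $Q$ changes the parameter by about $Q/q$. If $\delta=Q^{1-t}/q$, one expects about $Q^{J_t(U)}$ integer moves in $U$ of size at most $Q$ to preserve the model to within $\delta$.

**Proposition 2.1.** There are numbers $1\le t_1<\dots<t_k\le N-1$ and subspaces

$$W_0\supsetneq W_1\supsetneq\dots\supsetneq W_k=\{m\in W_0:G(\varphi)m=0\text{ for all }\varphi\}$$

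such that $W_j$ is the unique maximizer of $J_t$ for $t_j<t<t_{j+1}$, where $t_0=0$ and $t_{k+1}=\infty$. Moreover,

$$\dim U-\dim W_i\le t_i\big(r(U)-r(W_i)\big)\qquad\text{for }W_i\subseteq U\subseteq W_{i-1},\tag{2}$$

with equality for $U=W_{i-1}$.

*Proof.* See Appendix A. ∎

**Assumption 2.2.** Each $W_j$ is spanned by integer vectors.

**Proposition 2.2.** Assumption 2.2 holds if, about some point of $\mathcal D$, all differences of columns of $G$ have rational Taylor coefficients.

*Proof.* See Appendix A. ∎

Expansion at the origin covers least squares, logistic regression, multinomial logistic regression and Poisson regression on rational data. It also covers tanh networks with squared loss on such data.

The *critical precisions* are

$$\delta_i=\frac{1}{q\,Q^{\,t_i-1}},\qquad i=1,\dots,k.\tag{3}$$

To show that they are critical, put $\Lambda_i=W_i\cap\mathbb Z^{\mathcal Z}$ and define

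$$\|m\|_{\varphi,Q,u}^2=\frac{|m|^2}{Q^2}+\frac{|G(\varphi)m|^2}{u^2},\qquad \mu_i(\varphi,Q)=\min_{\substack{m\in\Lambda_{i-1}\setminus W_i\\ w\in W_i}}\|m-w\|_{\varphi,Q,Q^{1-t_i}}.$$

Thus $\mu_i$ is the length of the shortest nonzero vector of $\Lambda_{i-1}/\Lambda_i$ at the critical scale. The main technical result says that the fitted parameter rarely admits an unusually short vector.

**Proposition 2.3.** Under Assumptions 2.1 and 2.2, $1/\mu_i(\hat\varphi,Q)=O_P(1)$ for every $i$ and every sequence $1\le Q=o(q)$.

*Proof.* See Appendix B. ∎

### 2.3 Optimal Release

A *linear query* is a fixed vector $f\in\mathbb R^{\mathcal Z}$, with answer $f^\top n$. Cell counts, marginals and moments are linear queries.

**Theorem 2.4.** Let Assumptions 2.1 and 2.2 hold. Let the side information have resolution $Q$, with $Q\to\infty$ and $Q=o(q)$. Let $0<\delta=o(1/q)$, and fix $j\in\{0,\dots,k\}$.

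**(a) Disclosure.** Suppose that $j=0$ or $\delta/\delta_j\to0$. From any $\delta$-accurate release, the adversary can compute $\hat n$ such that $\mathbb P\{\hat n-n\in W_j\}\to1$. Hence all queries in $W_j^\perp$ are recovered exactly. The computation is one run of Babai's algorithm [18] in dimension $N-1$, given $G(\tilde\varphi)$ and $\nabla R(\tilde\varphi)$ to $O(\log q)$ bits.

**(b) Protection.** Suppose that $j=k$ or $\delta/\delta_{j+1}\to\infty$. Let $f\notin W_j^\perp$. For every estimator $\hat f$ based on $\mathcal S$ and the rounded release, and every sequence $\varepsilon_q\to0$,

$$\mathbb P\{|\hat f-f^\top n|\le\varepsilon_qQ\}\to0.$$

**(c) Remaining uncertainty.** Suppose that the conditions of both (a) and (b) hold, and put

$$V=Q^{\dim W_j}(q\delta/Q)^{r(W_j)}.$$

If $M/V\to\infty$, then from any $\delta$-accurate release the adversary can list at most $M$ tables that include $n$ with probability tending to one. If $M/V\to0$, then under the rounded release every such list includes $n$ with probability tending to zero.

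Part (a) needs only the first condition of Definition 2.1 and $1\le Q=o(q)$.

*Proof.* See Appendix C. ∎

Side information alone answers every query with error $O_P(Q)$. Away from the critical precisions, each query is therefore either exposed by every accurate release or protected at that full order by the rounded release.

The ratios in (a) and (b) may tend to their limits arbitrarily slowly. In this sense the $i$th transition occurs at

$$\log_2q+(t_i-1)\log_2Q+O(1)$$

bits after the binary point.

**Corollary 2.5.** Let Assumptions 2.1 and 2.2 hold, and suppose that $q^{t_k}\delta\to0$. This includes $\delta=q^{-N}$ and exact releases.

1. An adversary who knows the table to within $O_P(Q)$, for some $Q=o(q)$, recovers the function (1) up to an additive constant, with probability tending to one.
2. With no side information, the adversary can produce a list that contains this function, up to an additive constant, with probability tending to one. The length of the list may diverge arbitrarily slowly.

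*Proof.* Since $\delta_k\ge q^{-t_k}$, part (a) applies with $j=k$. Moves in $W_k$ change (1) only by a constant. For the second claim, let $q/Q$ diverge slowly and run the attack from each of the $O((q/Q)^{N-1})$ points of a $Q$-net of the tables. ∎

### 2.4 Linear Classifiers

Now let $z=(x,y)$ with $x\in\mathbb R^p$ and $y=\pm1$. Take $\varphi=(\alpha,\beta)$, let $R$ be a positive semidefinite quadratic form, and set

$$\ell(\varphi;x,y)=L\big(y(\alpha^\top x+\beta)\big).$$

Write $L_+$ and $L_-$ for the even and odd parts of $L$.

Suppose that $\mathcal Z=\mathcal X\times\{\pm1\}$, where $\mathcal X$ affinely spans $\mathbb R^p$. Call $L$ *admissible* if it is analytic on $\mathbb R$, bounded below, and satisfies $L'<0<L''$. The population objective is then coercive with positive definite Hessian, and the gradients span $\mathbb R^{p+1}$. So Assumption 2.1 holds on the whole open simplex.

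**Corollary 2.6.** For logistic regression with any such finite $\mathcal X\subset\mathbb Q^p$, the adversary of Corollary 2.5(1) recovers the multiset of all $q$ feature vectors, with probability tending to one.

*Proof.* Proposition 2.2 applies. Let $m\in W_k$ and $u_x=m_{x,1}+m_{x,-1}$. Since $L_-$ is linear, two derivatives in $\beta$ give $\sum_xu_xL_+''(\alpha^\top x+\beta)\equiv0$. The function $L_+''$ is positive and integrable. A Fourier transform in $\beta$ therefore gives $\sum_xu_xe^{\mathrm is\alpha^\top x}=0$ for small $s$ and all $\alpha$. Hence $u=0$. ∎

For binary features the thresholds have closed forms. The SVM of [1] has

$$L(u)=\theta(1-u)_++\tfrac\rho2(1-u)_+^2,\qquad R=\tfrac12|\alpha|^2+\tfrac\rho2\beta^2,$$

with $\theta,\rho>0$. Its loss is quadratic on $\mathcal D=\{\|\alpha\|_1+|\beta|<1\}$. We call the populations whose unregularized minimizer lies in $\mathcal D$ the *weak-signal region*. This is an open neighborhood of the uniform distribution, and Assumption 2.1 holds on it.

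**Theorem 2.7.** Let $\mathcal X=\{\pm1\}^p$ with $p\ge2$. In each case below, Assumption 2.2 holds and $k=1$.

| Learner | $t_1$ | Disclosed when $\delta/\delta_1\to0$ |
|---|---|---|
| (i) The SVM above, in the weak-signal region | $\dfrac{p+2}{2}$ | The first and second moments of $(x,y)$ |
| (ii) Logistic regression | $\dfrac{2^p+p}{p+1}$ | The multiset of feature vectors, and $\sum_iy_i(x_i,1)$ |
| (iii) Admissible $L$ with neither $L_+$ nor $L_-$ polynomial | $\dfrac{2^{p+1}-1}{p+1}$ | The entire labelled table |

Case (iii) includes the probit and exponential losses. In all three cases, when $\delta/\delta_1\to\infty$, Theorem 2.4(b) protects every nonconstant query.

*Proof.* See Appendix D. ∎

**Remark 2.1.** In case (i), every move that fixes the first two moments preserves the SVM exactly. This is a discrete counterpart of the null-space noise of [1]. In case (iii), the matrix $G(\hat\varphi)$ also has a large real null space. Nevertheless, every release that preserves the classifier exactly discloses the whole table to the adversary of Theorem 2.4.

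## 3 Numerical Example

### 3.1 Illustrative Examples

Take three types with losses $\varphi^2/2$, $-\varphi$ and $0$, and let $R=0$. Then $\hat\varphi=n_2/n_1$, $k=1$ and $t_1=2$. About $Q^2$ plausible tables have parameters in an interval of length about $Q/q$, which agrees with $\delta_1=1/(qQ)$.

The counts $(n_1,n_2)$ and $(2n_1,2n_2)$ give the same parameter. So the list in Corollary 2.5(2) cannot in general be reduced to one entry.

Several thresholds can occur. Take six types whose losses are $|\varphi|^2$ plus, respectively,

$$0,\quad\varphi_1,\quad\varphi_1^2,\quad\varphi_2,\quad\varphi_2^2,\quad\varphi_2^4.$$

Then $\max_UJ_t(U)=\max(5-2t,\,3-t,\,0)$. The second and third counts are disclosed below $1/(qQ)$, and the remaining counts below $1/(qQ^2)$.

### 3.2 Size of the Thresholds

The table evaluates $\log_{10}(1/\delta_1)$ for $q=10^4$ and $Q=\sqrt q$.

| Binary features | SVM | Logistic | Probit |
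|---|---|---|---|
| 3 | 7.0 | 7.5 | 9.5 |
| 4 | 8.0 | 10.0 | 14.4 |
| 5 | 9.0 | 14.3 | 23.0 |

These numbers of decimal places come from (3), not from experiments. They omit an additive constant, which depends on the learner and the population and may be large.

## 4 Conclusions and Future Work

For the smooth learners considered here, the cost in privacy of reproducing a model is governed by a finite chain of subspaces determined by the loss. A logarithmic number of bits per parameter discloses the whole training objective. Between the critical precisions, rounding protects every linear query that any accurate release can protect.

The results have three main limitations. The number of types is fixed, and the constants are not explicit. Probabilities are averaged over the population, so no claim is made for each individual $\pi$. The protection is against reconstruction and does not imply differential privacy. Natural next questions are a growing number of types and the limiting success probability inside a critical window.

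## Appendix A: Proofs of Propositions 2.1 and 2.2

Evaluate the ranks on $U$, $U'$, $U+U'$ and $U\cap U'$ at a point where all four are maximal. This gives

$$r(U+U')+r(U\cap U')\le r(U)+r(U').$$

Since $r$ is also monotone, for $0<t\le t'$ we obtain

$$J_t(U+U')+J_{t'}(U\cap U')\ge J_t(U)+J_{t'}(U').\tag{4}$$

The function $t\mapsto\max_UJ_t(U)$ is the maximum of finitely many affine functions. Let $t_1<\dots<t_k$ be its positive breakpoints. Between consecutive breakpoints, all maximizers have the same dimension and rank. By (4) with $t=t'$, the sum of two maximizers is a maximizer, so the maximizer is unique. By (4) with $t<t'$, these maximizers are nested.

For small $t$ the maximizer is $W_0$. For large $t$ it is the largest subspace of rank zero. Both $W_{i-1}$ and $W_i$ maximize $J_{t_i}$, which gives (2). Finally,

$$1\le r(W_{i-1})-r(W_i)\le\dim W_{i-1}-\dim W_i\le N-1,$$

so $1\le t_i\le N-1$. This proves Proposition 2.1.

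For Proposition 2.2, regard $G|_{W_0}$ as a matrix of formal power series over $\mathbb Q$. For a complex subspace $U$, define $r(U)$ as the rank of $G|_U$ over the fraction field of the complex formal power series. This agrees with the earlier definition on complexifications of real subspaces. It is monotone, submodular, and invariant under all field automorphisms of $\mathbb C$.

As above, the complex maximizer of $J_t$ is unique for all but finitely many $t$. Its reduced row echelon basis is therefore fixed by every automorphism of $\mathbb C$, and so is rational. The real span of this basis is the real maximizer. ∎

## Appendix B: Proof of Proposition 2.3

### B.1 Localization

Call $\varphi$ *generic* if $G(\varphi)$ has rank $r(W_i)$ on every $W_i$.

Let $H$ be the population Hessian. The derivative of $\pi\mapsto\varphi(\pi,0)$ along $m\in W_0$ is $-H^{-1}Gm$. Since $G\pi=0$ and $G$ has rank $d$, we have $GW_0=\mathbb R^d$. The map is thus a submersion, and $\varphi^*=\varphi(\pi^*,0)$ is generic for almost every $\pi^*\in\Omega$.

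Fix such a $\pi^*$. Choose a small ball $\mathcal A$ about $\varphi^*$ and a small ball $\mathcal O$ about $\pi^*$ in the simplex. Let $\mathcal O'$ be the concentric ball of twice the radius. For $\pi\in\mathcal O'$ and small $\tau$, we may assume that $\varphi(\pi,\tau)\in\mathcal A$ and that the Hessian of the objective lies between $cI$ and $CI$ throughout $\mathcal A$. These balls will be shrunk finitely many times. Constants $c,C>0$ may depend on them.

Countably many such open balls cover almost all of $\Omega$, and $n/q-\pi\to0$ in probability. It therefore suffices, here and in Appendix C, to work on the event $n\in q\mathcal O$.

Under the uniform density on the simplex, all tables are equally likely. Under a bounded density, each table consequently has probability at most $Cq^{1-N}$. Any set of $o(q^{N-1})$ tables is thus negligible.

For a real vector $\xi\in q\mathcal O'$, write $\varphi_\xi=\varphi(\xi/q,1/q)$. The vector $G(\varphi_\xi)(\xi'-\xi)$ is the gradient at $\varphi_\xi$ of the objective (1) for $\xi'$. That gradient vanishes at $\varphi_{\xi'}$. The Hessian bounds give

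$$cq\,|\varphi_\xi-\varphi_{\xi'}|\le|G(\varphi_\xi)(\xi'-\xi)|\le Cq\,|\varphi_\xi-\varphi_{\xi'}|.\tag{5}$$

Normalize volume on each $W_i$ so that $\Lambda_i$ has covolume one. Suppose that a lattice of covolume one has covering radius at most $\eta$ for a Euclidean norm with unit ball $E$. Its Voronoi cell lies in $\eta E$. For any translate $\Gamma$ of the lattice and any convex set $X$, it follows that

$$\operatorname{vol}\{v:v+\eta E\subseteq X\}\le\#(\Gamma\cap X)\le\operatorname{vol}(X+\eta E).\tag{6}$$

### B.2 Real-valued tables

We use the following consequence of [14, Proposition 3.4 and Theorem 5.2].

**Nondivergence theorem.** Let $\mathcal H$ be a finite-dimensional space of real-analytic functions near $b^*\in\mathbb R^r$, and let $s\ge1$. For every sufficiently small ball $B$ centered at $b^*$ and every $\varrho>0$, there are $C,c>0$ with the following property. Suppose that $A:3^sB\to GL_s(\mathbb R)$ has all its minors in $\mathcal H$, and that

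$$\sup_{b\in B}\operatorname{covol}(A(b)\Delta)\ge\varrho$$

for every nonzero subgroup $\Delta\subseteq\mathbb Z^s$. Then the set of $b\in B$ for which $A(b)\mathbb Z^s$ has a nonzero vector shorter than $\varepsilon$ has measure at most $C\varepsilon^c$.

Here $3^sB$ is the concentric dilate, and covolume is taken within the linear span.

**Lemma B.1.** The following hold uniformly in $Q\ge1$, $0<\varepsilon<1$ and small $\tau$.

1. For $l\ge i$ and every slice $(\pi_0+W_{i-1})\cap\mathcal O$, the points $\pi$ with $\mu_l(\varphi(\pi,\tau),Q)<\varepsilon$ have volume at most $C\varepsilon^c$ in that slice.
2. If $\varphi\in\mathcal A$ and $\mu_l(\varphi,Q)\ge\varepsilon$ for all $l\ge i$, then $\Lambda_{i-1}$ has covering radius at most $C\varepsilon^{-N}$ in $W_{i-1}$ for the norm $\|\cdot\|_{\varphi,Q,Q^{1-t_i}}$.

*Proof.* Put $W=W_{i-1}$, $W'=W_i$, $t=t_i$ and $r=r(W)$. Let $s=\dim W-\dim W'$ and $e=r-r(W')$, so that $s=te$.

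*Coordinates.* For $m\in W$, let $F_m=\sum_zm_z\ell(\cdot;z)$. Choose $m_1,\dots,m_r\in W$ such that $b=(F_{m_1},\dots,F_{m_r})$ has independent gradients at $\varphi^*$. Near $\varphi^*$, every $\nabla F_m$ lies in their span. Each $F_m$ is therefore locally an analytic function of $b$. Writing $Db$ for the Jacobian, we obtain

$$G(\varphi)m=Db(\varphi)^\top\tilde G(b(\varphi))m\qquad(m\in W),$$

where $\tilde G(b):W\to\mathbb R^r$ is surjective and analytic in $b$.

Near $b^*=b(\varphi^*)$, the space $\tilde G(b)W'$ has constant dimension. Compose $\tilde G(b)$ with an analytic family of surjections $\mathbb R^r\to\mathbb R^e$ having that space as kernel. This yields surjections $\bar G(b):W/W'\to\mathbb R^e$. Choose a fixed map $P:W/W'\to\mathbb R^{s-e}$ such that $(\bar G(b),P)$ is invertible near $b^*$, and set

$$A(b)=\big(Q^{t-1}\bar G(b),\;Q^{-1}P\big).$$

Then $|\det A(b)|\asymp Q^{te-s}=1$.

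Every class $\bar m\in W/W'$ has a representative $m$ with $|m|\le C|\bar m|$ and $|\tilde Gm|\le C|\bar G\bar m|$. To find it, take the shortest representative and subtract a vector of $W'$ that cancels the component of its image in $\tilde GW'$. The reverse inequalities hold, up to constants, for every representative. Hence

$$\min_{w\in W'}\|m-w\|_{\varphi,Q,Q^{1-t}}\asymp\frac{|\bar m|}{Q}+Q^{t-1}|\bar G\bar m|\asymp|A(b(\varphi))\bar m|.\tag{7}$$

*Nondivergence.* By Assumption 2.2, we may identify $\Lambda_{i-1}/\Lambda_i$ with $\mathbb Z^s$. The minors of $A$ lie in a finite-dimensional space that does not depend on $Q$. Fix a sufficiently small ball $B$ about $b^*$.

Let $\Delta$ be a subgroup of rank $a\ge1$ with real span $\bar U$, and put $v=\lceil a/t\rceil$. By (2), $\bar G(b)$ has rank at least $v$ on $\bar U$ for almost every $b\in B$. The same is true for every real $a$-dimensional subspace of $W/W'$. Thus, with $\sigma_v$ denoting the $v$th singular value,

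$$\bar U\longmapsto\sup_{b\in B}\sigma_v\big(\bar G(b)|_{\bar U}\big)$$

is positive and continuous on a compact Grassmannian. It is therefore bounded below.

Since $\operatorname{covol}\Delta\ge c$, equation (7) gives

$$\sup_{b\in B}\operatorname{covol}(A(b)\Delta)\ge cQ^{tv-a}\ge c.$$

By the nondivergence theorem and (7), the inequality $\mu_i(\varphi,Q)<\varepsilon$ forces $b(\varphi)$ into a set of measure at most $C\varepsilon^c$. Here we have shrunk $\mathcal A$ so that $b(\mathcal A)\subseteq B$.

*Slices.* At $(\pi^*,0)$, the derivative of $\pi\mapsto b(\varphi(\pi,\tau))$ along $m_1,\dots,m_r$ is $-Db\,H^{-1}Db^\top$. This matrix is invertible because $H$ is positive definite. After shrinking $\mathcal O$, the map is injective, with Jacobian bounded below, on every slice parallel to $\operatorname{span}(m_1,\dots,m_r)$.

Fubini's theorem proves claim 1 for $l=i$. A slice parallel to $W_{i-1}$ is a union of slices parallel to $W_{l-1}$, so a second application proves it for $l>i$.

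*Covering radius.* By (7), each lattice $\Lambda_{l-1}/\Lambda_l$ has covolume of order one in its own critical norm. If its first minimum is at least $\varepsilon$, Minkowski's second theorem bounds its last minimum by $C\varepsilon^{-N}$. The same bound then holds for its covering radius.

For $l\ge i$, the norm with exponent $t_i$ is at most the norm with exponent $t_l$. Given a vector of $W_{i-1}$, we may thus subtract a lattice vector and an error of norm at most $C\varepsilon^{-N}$ to reach $W_i$. Repeat this until $W_k$ is reached. On $W_k$ we have $G=0$, so $\Lambda_k$ has covering radius at most $C/Q$. Adding the errors proves claim 2. ∎

### B.3 From real-valued to integer tables

Integer tables form a null set, so Lemma B.1 says nothing about them directly. We show that the well-behaved real tables have enough integer tables nearby to account for almost all integer tables.

Fix $i$, and write $W=W_{i-1}$ and $t=t_i$. It suffices to show, for every sequence $\varepsilon\to0$, that only $o(q^{N-1})$ tables $\nu\in q\mathcal O$ have $\mu_i(\varphi_\nu,Q)<\varepsilon$. Put $\omega=\sqrt{q/Q}$, and enlarge $\varepsilon$ if necessary so that $\varepsilon\ge\omega^{-1/(2N)}$. Define

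$$E_\xi=\{m\in W:\|m\|_{\varphi_\xi,Q,Q^{1-t}}\le\omega\}.$$

Suppose that $\xi\in q\mathcal O$ and $\xi'-\xi\in E_\xi$. Then $|\xi'-\xi|\le\omega Q=o(q)$, and (5) gives $|\varphi_{\xi'}-\varphi_\xi|\le C\omega Q^{1-t}/q$. For every $m$, therefore,

$$Q^{t-1}\big|(G(\varphi_{\xi'})-G(\varphi_\xi))m\big|\le\frac{C\omega Q}{q}\cdot\frac{|m|}{Q}.\tag{8}$$

So the norms at $\xi$ and $\xi'$ agree within a factor $1+o(1)$, uniformly. The same holds for their values of $\mu_i$ and for the volumes of $E_\xi$ and $E_{\xi'}$.

Call $\xi\in q\mathcal O$ *regular* if $\mu_l(\varphi_\xi,Q)\ge2\varepsilon$ for all $l\ge i$. Consider a translate of $W$ through an integer vector with sum $q$. Let $X$ be the set of its regular points. Let $Y$ be the set of its integer points that lie in $\xi+E_\xi$ for some $\xi\in X$. By (8), every $\nu\in Y$ has $\mu_i(\varphi_\nu,Q)\ge\varepsilon$.

At a regular point, Lemma B.1 bounds the covering radius by $C\sqrt\omega=o(\omega)$. By (6), the set $\xi+E_\xi$ contains at least $(1-o(1))\operatorname{vol}E_\xi$ integer points. Hence

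$$(1-o(1))\operatorname{vol}X\le\sum_{\nu\in Y}\int_X\frac{\mathbf 1\{\nu-\xi\in E_\xi\}}{\operatorname{vol}E_\xi}\,d\xi\le(1+o(1))\,\#Y.\tag{9}$$

The last inequality uses (8). For fixed $\nu$, the integrand is supported in $\nu+(1+o(1))E_\nu$ and is at most $(1+o(1))/\operatorname{vol}E_\nu$.

There are $O(q^{N-1-\dim W})$ such translates that meet $q\mathcal O$. Each meets it in a ball whose volume differs from its number of integer points by $O(q^{\dim W-1})$. By Lemma B.1, the nonregular part of that ball has volume $o(q^{\dim W})$, uniformly over the translates.

Summing (9), the sets $Y$ together contain at least

$$\#\{\text{tables in }q\mathcal O\}-o(q^{N-1})$$

points. All of them lie within $o(q)$ of $q\mathcal O$, so only $o(q^{N-1})$ lie outside it. Thus all but $o(q^{N-1})$ tables in $q\mathcal O$ have $\mu_i\ge\varepsilon$. ∎

## Appendix C: Proof of Theorem 2.4

We use the localization of Appendix B.1.

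### C.1 Disclosure

If $\delta<q^{-N}$, replace it by $q^{-N}$. This preserves the hypothesis because $t_j\le N-1$. For integer vectors $\nu$ with sum $q$, define

$$\Psi(\nu)^2=\frac{|\nu-h|^2}{Q^2}+\frac{|G(\tilde\varphi)\nu+\nabla R(\tilde\varphi)|^2}{(q\delta)^2}.$$

Stationarity at $\hat\varphi$ and the accuracy of the release give $\Psi(n)=O_P(1)$.

Minimizing $\Psi$ is a closest-vector problem in a lattice of rank $N-1$. In polynomial time, Babai's algorithm [18] returns $\hat n$ with $\Psi(\hat n)\le2^{N/2}\min\Psi=O_P(1)$. Rounding $G(\tilde\varphi)$ and $\nabla R(\tilde\varphi)$ to accuracy $\delta$, and $h$ to integers, changes only the constants in this proof.

Let $\omega\to\infty$ slowly. With probability tending to one, both $\Psi(n)$ and $\Psi(\hat n)$ are at most $\omega$. On that event, every $\nu$ with $\Psi(\nu)\le\omega$ gives a move $m=\nu-n$ with

$$\|m\|_{\hat\varphi,Q,q\delta}\le C\omega.\tag{10}$$

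Here we used $|(G(\tilde\varphi)-G(\hat\varphi))m|\le C\delta|m|$ and $Q\le q$.

Put $Q'=\omega^2Q$. For $1\le i\le j$, equation (10) yields

$$\|m\|_{\hat\varphi,Q',(Q')^{1-t_i}}\le C\max\big(\omega^{-1},\ \omega^{2t_i-1}\delta/\delta_i\big).$$

Since $\delta_i\ge\delta_j$, we can choose $\omega$ so that this bound tends to zero and $Q'=o(q)$. By Proposition 2.3, the bound is smaller than $\mu_i(\hat\varphi,Q')$ for all $i\le j$, with probability tending to one.

On that event, $m\in\Lambda_{i-1}$ implies $m\in\Lambda_i$ for each $i\le j$. Starting from $m\in\Lambda_0$, we obtain $m\in\Lambda_j$. This holds simultaneously for all $\nu$ with $\Psi(\nu)\le\omega$, including $\hat n$. This proves (a).

### C.2 Counting the indistinguishable tables

Assume the condition of (b). Let $B_\nu$ be the unit ball of $\|\cdot\|_{\varphi_\nu,Q,q\delta}$ in $W_j$. On $\mathcal A$, the restriction of $G$ to $W_j$ has $r(W_j)$ nonzero singular values, all of order one. Thus $\operatorname{vol}B_\nu\asymp V$.

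We claim that the covering radius of $\Lambda_j$ relative to $B_n$ tends to zero in probability. For $j=k$, it is $O(1/Q)$. For $j<k$, put $t=t_{j+1}$ and $Q'=Q/\omega\ge1$. Then

$$\|\cdot\|_{\hat\varphi,Q,q\delta}\le\max\big(\omega^{-1},\ \omega^{t-1}\delta_{j+1}/\delta\big)\,\|\cdot\|_{\hat\varphi,Q',(Q')^{1-t}}.$$

The prefactor tends to zero if $\omega$ diverges slowly enough. The covering radius for the norm on the right is $O_P(1)$, by Proposition 2.3 and Lemma B.1. This proves the claim.

Choose $\eta\to0$ so that the covering radius is at most $\eta$ with probability tending to one. Call a table *good* if it has this property.

Fix a constant $K$ and a value of $\mathcal S$. Consider the tables in $q\mathcal O$ within $KQ$ of $h$. Divide them into *classes* according to their rounded parameter and their coset modulo $W_j$. Retain the classes that contain a good table, and choose one good table $\nu$ in each. By (5), its class lies in $\nu+C_KB_\nu$.

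By (6), the set $\nu+B_\nu$ contains at least $cV$ tables. These lie within $(K+1)Q$ of $h$ and in the same coset as $\nu$. By (5), their parameters are within $C\delta$ of $\varphi_\nu$. A given table therefore arises in this way from only boundedly many classes. It follows that

$$\#\{\text{retained classes}\}\le C_KQ^{N-1}/V.\tag{11}$$

### C.3 Protection

Let $f\notin W_j^\perp$ and $U=W_j\cap f^\perp$.

The space $W_j$ maximizes $J_t$ for some $t>1$. For $j=k$ this is clear. For $j<k$, the conditions $q\delta\to0$ and $\delta/\delta_{j+1}\to\infty$ force $t_{j+1}>1$. If $r(U)<r(W_j)$, we would have $J_t(U)\ge J_t(W_j)+t-1$, a contradiction. Hence $r(U)=r(W_j)$.

Add $U$ to the finite list of subspaces in the definition of a generic parameter. At a generic parameter, $U\cap\ker G$ then has smaller dimension than $W_j\cap\ker G$. So $f$ does not vanish on the latter space. Uniformly on $\mathcal A$, the ellipsoid $B_\nu$ thus has width of order $Q$ in the direction $f$.

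By (6), any slab $\{\xi:|f^\top\xi-a|\le\varepsilon_qQ\}$ therefore contains at most $C_K(\varepsilon_q+\eta)V$ tables of a retained class.

The rounded release is a randomized function of the rounded parameter. Fix that randomness and the randomness of the estimator. Given $\mathcal S$, the estimate is then constant on each class. By (11), it succeeds on at most $C_K(\varepsilon_q+\eta)Q^{N-1}$ of the good tables under consideration.

Let $\mathcal E_K$ be the event that $|n-h|\le KQ$ and that the posterior probability of $n$ given $\mathcal S$ is at most $KQ^{1-N}$. Summing posterior probabilities gives

$$\mathbb P\{\text{success},\ \mathcal E_K,\ n\in q\mathcal O\}\le C_K(\varepsilon_q+\eta)+o(1)\to0.$$

By Definition 2.1, $\limsup_q\mathbb P(\mathcal E_K^c)\to0$ as $K\to\infty$. This proves (b).

### C.4 Remaining uncertainty

For the upper bound, list all tables with $\Psi\le\omega$. By C.1, with probability tending to one this list contains $n$ and lies in $n+C\omega B_n$. If $n$ is good, (6) bounds its size by $C\omega^NV$. This is at most $M$ when $\omega$ diverges slowly enough. On the remaining event, truncate the list to $M$ entries.

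For the lower bound, a list based on $\mathcal S$ and the rounded release is constant on each class once the randomness is fixed. By (11), a list of length $M$ succeeds on at most $C_KMQ^{N-1}/V$ of the good tables under consideration. Its success probability on $\mathcal E_K\cap\{n\in q\mathcal O\}$ is therefore at most $C_KM/V+o(1)$. Letting $q\to\infty$ and then $K\to\infty$ proves (c). ∎

## Appendix D: Proof of Theorem 2.7

*Symmetry.* For $S\subseteq\{1,\dots,p\}$, write $x^S=\prod_{i\in S}x_i$. The characters $x^S$ with $S\ne\emptyset$, together with all characters $yx^S$, form a basis of $W_0$. Let *level* $(l,+)$ be the span of the $x^S$ with $|S|=l$. Let level $(l,-)$ be the span of the corresponding $yx^S$.

Signed permutations of the features and the label flip act on the losses by linear changes of $\varphi$. They preserve $r$, so by uniqueness they preserve every $W_j$. Invariance under sign changes makes $W_j$ a span of characters. Invariance under permutations then makes it a sum of levels. In particular, Assumption 2.2 holds.

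*Leading terms.* We have $\ell=L_+(\alpha^\top x+\beta)+yL_-(\alpha^\top x+\beta)$. For a character $m$ in level $(l,\pm)$ with index set $S$, Taylor expansion gives

$$F_m=2\sum_xx^SL_\pm(\alpha^\top x+\beta)=2^{p+1}\alpha^S\big(L_\pm^{(l)}(\beta)+O(|\alpha|^2)\big).\tag{12}$$

Call the level *active* if $L_\pm^{(l)}\not\equiv0$. On inactive levels, $F_m\equiv0$. Let $Z$ be the sum of the inactive levels, and let $D$ be the total dimension of the active ones.

- In case (i), the active levels are $(1,+),(2,+),(0,-),(1,-)$, so $D=(p+1)(p+2)/2$.
- In case (ii), they are all the $+$ levels together with $(0,-)$ and $(1,-)$, so $D=2^p+p$.
- In case (iii), all levels are active, so $D=2^{p+1}-1$.

Put $t_*=D/(p+1)$, which is at least $2$ in each case. For a sum of levels $U$, let $D(U)$ be its active dimension. We prove that

$$D(U)\le t_*\,r(U).\tag{13}$$

Replace $\alpha$ by $\epsilon\alpha$ in (12), divide by $\epsilon^l$, and let $\epsilon\to0$. Rank is lower semicontinuous, so $r(U)$ is at least the generic rank of the gradients of the functions $\alpha^SL_\pm^{(l)}(\beta)$. In the coordinates $(\log\alpha_1,\dots,\log\alpha_p,\beta)$, with $\alpha>0$, these gradients are proportional to

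$$(\mathbf 1_S,\ \psi_{l,\pm}(\beta)),\qquad\psi_{l,\pm}=L_\pm^{(l+1)}/L_\pm^{(l)}.\tag{14}$$

*The two easy cases.* If $r(U)=p+1$, then (13) is immediate.

Suppose next that $U$ has no active level with $1\le l\le p-1$. Its active levels are then among the three one-dimensional levels $(0,-),(p,+),(p,-)$. Each has rank one. If all three occur, (14) gives $r(U)\ge2$. Hence $D(U)\le2r(U)$, and (13) holds.

*The remaining case.* Now $r(U)\le p$, and $U$ contains an active level $(l_0,\pm)$ with $1\le l_0\le p-1$. The vectors (14) of that level span the hyperplane

$$\Big\{(v,s):s=\chi\sum_iv_i\Big\},\qquad\chi=\psi_{l_0,\pm}/l_0.$$

Thus $r(U)=p$, and every active level of $U$ satisfies

$$\psi_{l,\pm}=l\chi.\tag{15}$$

This excludes level $(0,-)$, because $L_-$ is nonconstant.

Equation (15) also excludes two consecutive levels $l,l+1\ge1$ belonging to a nonpolynomial part $L_\pm$. Indeed, $g=L_\pm^{(l)}$ would then satisfy $g'/g=l\chi$ and $g''/g'=(l+1)\chi$. These equations give $\chi'=\chi^2$, with $\chi\not\equiv0$. Hence $g(\beta)(\beta_0-\beta)^l$ is a nonzero constant on an interval, for some real $\beta_0$. Since $g$ is analytic on $\mathbb R$, the identity would also hold at $\beta_0$, which is impossible.

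A family of subsets with no two consecutive sizes contains at most one member of each pair $\{S,S\triangle\{1\}\}$. Each nonpolynomial part therefore contributes at most $2^{p-1}$ to $D(U)$. This gives the following bounds.

- In case (i), $\psi_{1,+}=1/\beta$ and $\psi_{1,-}=\psi_{2,+}=0$. So (15) permits either $(1,+)$ alone or a subset of $\{(1,-),(2,+)\}$. Hence $D(U)\le p(p+1)/2$.
- In case (ii), the presence of $(1,-)$ forces $\chi=0$ and excludes every $+$ level. Hence $D(U)\le\max(p,2^{p-1})=2^{p-1}$.
- In case (iii), $D(U)\le2^p$.

For $p\ge2$, each bound is at most $pt_*$. This proves (13).

*Conclusion.* Every sum of levels satisfies

$$J_t(U)\le\dim Z+(t_*-t)\,r(U).$$

Equality holds for $U=Z$, which has rank zero, and for $U=W_0$, which has rank $p+1$. The maximizer is therefore $W_0$ for $t<t_*$ and $Z$ for $t>t_*$. Thus $k=1$, $t_1=t_*$ and $W_1=Z$. The space $Z^\perp$ is spanned by the constants and the active characters, which are the queries listed in the theorem. ∎
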